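# Innovation Based Temporal Difference Schedules: An Optimal Critic for Advantage Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In actor-critic methods, the value function is learned in order to estimate advantages. The $\lambda$-schedule procedure of Deb, Gandhi and Bhatnagar lets a critic weight $n$-step returns freely, and leaves open which weights to use. We settle this question for the asymptotic advantage error of a misspecified linear critic. The answer is a matrix-valued schedule, learned from the features alone, that feeds only the unpredictable part of each feature vector into the trace. Its advantage error is at most the mean of the square root of the misfit's spectral density. For every spectrum, no critic can improve this bound by more than a factor of two. The schedule itself is exactly optimal: it meets every continuous guarantee, stated in terms of the misfit's autocovariance, that any critic can meet. No fixed schedule has this property. Relative to a sharp product bound, at horizon $H$, the best fixed schedule loses a factor $(1+o(1))\pi^{-1}\log H$. TD($\lambda$), $n$-step TD and EqualWeights lose at least order $\sqrt H$.

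## 1 Introduction

Prediction in Reinforcement Learning usually serves control. A critic approximates the value function, and an actor uses the critic's Temporal Difference (TD) errors to decide which actions to reinforce. When the state space is large, the critic works with features that cannot represent the value function exactly.

Critics are usually compared by their mean squared value error. With unlimited trajectory data, Monte Carlo (MC) regression is optimal for this criterion, and bootstrapping can only add bias (Tsitsiklis and Van Roy, 1997). The actor, however, is affected only by the part of the error that its action can change.

Suppose that the features miss a slowly drifting quantity. This omission should hardly matter to the actor. But if a feature is correlated with the drift, the critic adjusts that feature's weight to absorb it. It then misprices the fast changes of the same feature that actions cause, and a harmless value error becomes a harmful advantage error.

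### 1.1 Motivation and Contributions

Deb et al. (2021) replaced the parameter of TD($\lambda$) by a sequence $\{\lambda_j\}$, and left the design and comparison of such schedules open. We ask which schedule gives the actor the best advantages, and whether any other algorithm can do better.

Let $e$ be the difference between the true value function and any linear approximation of it, and let $S_e$ be the spectral density of $e(s_t)$. We construct an *innovation schedule* and prove the following.

1. Its advantage error is at most $\int\sqrt{S_e}$, simultaneously for all $e$ (Theorem 2.1).
2. It meets every guarantee that any critic can meet (Theorem 3.2). No such guarantee is below $\frac12\int\sqrt{S_e}$ (Theorem 3.3).
3. Every fixed schedule can have advantage error $\frac12\|e\|$ while $\int\sqrt{S_e}$ tends to zero (Theorem 4.2).
4. A finite-memory version converges almost surely, on-policy and off-policy (Theorem 5.1).

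The comparison can be summarized by the best constant $K$ in the bound
$$(\text{advantage error})^2\le K\,\|e(s_0)\|\,\|e(s_0)-\gamma e(s_1)\|.$$
Here $\gamma$ is the discount factor, and we write $H=1/(1-\gamma)$.

| Class of critics | Best $K$ |
|---|---|
| All critics (attained by the innovation schedule) | $1$ |
| Fixed $\lambda$-schedules | $(1+o(1))\pi^{-1}\log H$ |
| Non-increasing schedules, including TD($\lambda$), $n$-step TD and EqualWeights | $\Theta(\sqrt H)$ |

## 2 On-policy Innovation Schedule

Fix $\gamma\in(0,1)$. An *environment* consists of a finite Markov decision process, a policy $\pi$ whose state chain is irreducible and aperiodic, and a feature map $\phi:\mathcal S\to\mathbb R^d$. Rewards take finitely many values and may be random given the transition. Let $V$ be the value function, and let $V_\theta=\theta^T\phi$.

We work with the stationary trajectory $(s_t,a_t,R_{t+1})_{t\in\mathbb Z}$. For a function $x$ on $\mathcal S$, write $x_t=x(s_t)$ and $\|x\|=\|x_0\|$. Norms and inner products are those of $L^2$. The time shift $U$ is unitary, with $Ux_t=x_{t+1}$. A *past variable* is a square-integrable function of $(s_t)_{t<0}$.

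A critic $\hat V$ has TD error $\delta_t=R_{t+1}+\gamma\hat V_{t+1}-\hat V_t$. On average, the actor responds to $\mathbb E[\delta_0|s_0,a_0]-\mathbb E[\delta_0|s_0]$, which is the advantage function when $\hat V=V$. Its root mean squared error is $\gamma\,\mathrm{Adv}(V-\hat V)$, where
$$\mathrm{Adv}(x)=\big\|\mathbb E[x_1|s_0,a_0]-\mathbb E[x_1|s_0]\big\|.$$
This is also the largest bias of the policy gradient update $\mathbb E[g(s_0,a_0)\delta_0]$ over scores with $\mathbb E[g|s_0]=0$ and $\|g\|\le1$. By Jensen's inequality and the Markov property,
$$\mathrm{Adv}(x)\le N(x):=\|x_0-\mathbb E[x_0|s_{-1}]\|=\min_{W\text{ past}}\|x_0-W\|.\tag{1}$$
Both $\mathrm{Adv}$ and $N$ are seminorms.

A *misfit* is any function $e=V-V_\theta$ with $\theta\in\mathbb R^d$. Its uncentred autocovariance is $c_e(k)=\mathbb E[e_0e_k]=\int\zeta^k\,d\nu_e(\zeta)$, where $\nu_e$ is a measure on the unit circle. Let $m$ be normalized arc length. Since the chain mixes geometrically, $\nu_e$ is the sum of an atom $(\mathbb Ee_0)^2$ at $1$ and $S_e\,dm$ with $S_e$ continuous. Define
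$$\mathcal R(e)=\int\sqrt{S_e}\,dm,\qquad \tau(e)=\|e_0-\gamma e_1\|.$$

The TD($\lambda$)-schedule algorithm of Deb et al. (2021) solves $\mathbb E[z_t\delta_t]=0$ with
$$z_t=\sum_{k\ge0}\gamma^k\lambda_1\cdots\lambda_k\,\phi_{t-k}.\tag{2}$$
We keep this equation and change the trace. Let $\mathcal H_t$ be the closed linear span of the coordinates of $\phi_s$, $s\le t$, and let $\Pi_t$ be the orthogonal projection onto it. The **innovation schedule** uses
$$\eta_t=\phi_t-\Pi_{t-1}\phi_t,\qquad z_t=\gamma z_{t-1}+\eta_t.\tag{3}$$
This trace is still a linear filter of past features, but its weights are matrices determined by the feature autocovariances. Telescoping gives
$$\mathbb E[z_t\delta_t]=\mathbb E[\eta_0(V_0-\theta^T\phi_0)]=\mathbb E[\eta_0V_0]-\mathbb E[\eta_0\eta_0^T]\theta .$$
Setting this to zero gives the normal equations for regressing $V_0$ on $\eta_0$, which always have a solution. Let $\theta^\circ$ be the solution of minimum norm.

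**Theorem 2.1.** *In every environment, for every misfit $e$,*
$$\mathrm{Adv}(V-V_{\theta^\circ})^2\le\mathcal R(e)^2\le\sqrt{c_e(0)^2-c_e(1)^2}\le\|e\|\,\tau(e).$$

*Proof.* Put $X_t=\Pi_te_t$ and $Y_t=e_t-X_t=V_t-\Pi_tV_t$. Then
$$\langle Y_t,X_s\rangle=0\quad\text{whenever }s\le t.\tag{4}$$
The space $\mathcal H_0$ is the orthogonal sum of $\mathcal H_{-1}$ and the span of the coordinates of $\eta_0$. Hence $\Pi_0V_0=\Pi_{-1}V_0+\eta_0^T\theta^\circ$, and
$$(V-V_{\theta^\circ})_0-Y_0\in\mathcal H_{-1}.\tag{5}$$
Let $\sigma$ be the distance from $Y_0$ to the closed span of $\{Y_t:t<0\}$. By (1) and (5), $\mathrm{Adv}(V-V_{\theta^\circ})\le\sigma$. We may assume $\sigma>0$.

The sequences $(Y_0,Y_{-1},\dots)$ and $(Y_0,Y_1,\dots)$ have the same Gram matrix. So $\sigma$ is also the distance from $Y_0$ to the closed span of $\{Y_t:t>0\}$. Write the residual of this second projection as $\sigma\xi$, with $\|\xi\|=1$.

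The vectors $U^t\xi$ are orthonormal. Thus $\xi$ has spectral measure $m$, and it has mean zero by Bessel's inequality. It lies in the closed span of $\{Y_t:t\ge0\}$, so $\xi\perp X_0$ by (4). Therefore
$$\sigma=\langle\xi,Y_0\rangle=\langle\xi,e_0-\mathbb Ee_0\rangle .$$
With $w=(S_e+\varepsilon)^{1/4}$, the Cauchy–Schwarz inequality gives
$$\sigma\le\|w(U)\xi\|\,\|w(U)^{-1}(e_0-\mathbb Ee_0)\|\le\int\sqrt{S_e+\varepsilon}\,dm .$$
Letting $\varepsilon\to0$ proves the first inequality.

For $|\beta|<1$ we have $\int|1-\beta\zeta|^{-2}dm=1/(1-\beta^2)$. Cauchy–Schwarz then gives $\mathcal R(e)^2\le\|e_0-\beta e_{-1}\|^2/(1-\beta^2)$. Substituting $\beta=\tanh(u/2)$,
$$\inf_{|\beta|<1}\frac{\|e_0-\beta e_{-1}\|^2}{1-\beta^2}=\inf_u\big(c_e(0)\cosh u-c_e(1)\sinh u\big)=\sqrt{c_e(0)^2-c_e(1)^2}.\tag{6}$$
This is the second inequality. The third follows from
$$\|e\|^2\tau(e)^2=c_e(0)^2-c_e(1)^2+(\gamma c_e(0)-c_e(1))^2.\tag{7}$$
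∎

For a centred misfit, MC guarantees an error of $\|e\|$, which is the quadratic mean of $\sqrt{S_e}$. Theorem 2.1 replaces it by the arithmetic mean. Any misfit with a concentrated spectrum, whether slow or nearly periodic, is therefore nearly harmless. For example, $c_e(k)=(1-1/M)^{|k|}$ gives $\|e\|=1$ and $\mathcal R(e)=O(M^{-1/2}\log M)$.

### 2.1 The schedule for an autoregressive feature

Suppose $d=1$ and $\Pi_{t-1}\phi_t=\beta\phi_{t-1}$ with $0\le\beta\le\gamma$. Then (3) is exactly (2) with
$$\lambda_1=1-\beta/\gamma,\qquad\lambda_2=\lambda_3=\dots=1 .$$
This schedule gives weight $\beta/\gamma$ to the one-step return and the rest to the MC return. Intermediate $n$-step returns receive no weight.

## 3 Optimality Among All Critics

A *critic* is any map from the law of the observed process $(\phi_t,a_t,R_{t+1})_{t\in\mathbb Z}$ to a function $\hat V$ of the feature vector. It has unlimited data and computation, and its output may be nonlinear. This is the trajectory version of the aliased model of Amortila et al. (2023). The innovation schedule is a critic, because $\mathbb E[\eta_0V_0]=\sum_k\gamma^k\mathbb E[\eta_0R_{k+1}]$.

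A *guarantee* is a function $B$ from autocovariance sequences to $[0,\infty]$ that has $B(0)=0$ and is upper semicontinuous under pointwise convergence. A critic *meets* $B$ if
$$\mathrm{Adv}(V-\hat V)^2\le B(c_e)\quad\text{for every environment and every misfit }e.$$
Examples are multiples of $\|e\|^2$, of $\|e_1-e_0\|^2$ and of $\|e\|\tau(e)$, together with their finite sums and arbitrary infima.

A *stationary pair* consists of two sequences $X_t=U^tX_0$ and $Y_t=U^tY_0$, where $U$ is a unitary operator on some real Hilbert space. Let $\sigma(X,Y)$ be the distance from $Y_0$ to the closed span of $\{X_t,Y_t:t<0\}$. The next lemma is proved in Appendix A2.

**Lemma 3.1.** *If some critic meets $B$, then $\sigma(X,Y)^2\le B(c_{X+Y})$ for every stationary pair that satisfies (4).*

**Theorem 3.2.** *If some critic meets a guarantee $B$, then the innovation schedule meets $B$.*

*Proof.* Fix an environment and a misfit $e$, and take $X,Y$ from the proof of Theorem 2.1. For $t<0$, both $X_t$ and $Y_t$ are past variables. So (1) and (5) give $\mathrm{Adv}(V-V_{\theta^\circ})\le\sigma(X,Y)$. Since $X_t+Y_t=e_t$, Lemma 3.1 finishes the proof. ∎

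Thus, for guarantees of this kind, prior knowledge of the misfit's timescales would be of no use in designing the critic. We next identify the best guarantee.

**Theorem 3.3.** *Suppose that some critic meets $B$.*

*(a) For every autocovariance $c$, whose spectral measure has absolutely continuous part $S\,dm$,*
$$B(c)\ge\tfrac14\Big(\int\sqrt S\,dm\Big)^2.$$

*(b) For every $v>0$ and $\kappa\in(-1,1)$, there is an autocovariance $c$ with $c(0)=v$, $c(1)=\kappa v$ and $B(c)\ge v\sqrt{1-\kappa^2}$.*

*In particular, no critic satisfies any of the three bounds of Theorem 2.1 with a constant factor smaller than one.*

*Proof.* Let $\{\xi_t\}\cup\{\xi'_t\}$ be orthonormal.

(a) Let $b_k$ be the Fourier coefficients of $\sqrt S$, which are real. Put
$$Y_t=\sum_{k\ge1}b_k\xi_{t+k}+\frac{b_0}2(\xi_t+\xi'_t),\qquad X_t=\sum_{k\le-1}b_k\xi_{t+k}+\frac{b_0}2(\xi_t-\xi'_t)+Z_t .$$
Here $Z$ is a stationary sequence, orthogonal to $\xi$ and $\xi'$, that carries the singular part of the spectral measure. Then (4) holds and $c_{X+Y}=c$. The vector $\xi_0'$ is orthogonal to $X_t$ and $Y_t$ for $t<0$, so $\sigma(X,Y)\ge b_0/2$. Now apply Lemma 3.1.

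(b) Choose $|\beta|<1$ with $2\beta/(1+\beta^2)=\kappa$, and put
$$Y_t=\sum_{k\ge0}\beta^k\xi_{t+k},\qquad X_t=\sum_{k\ge1}\beta^k\xi_{t-k}.$$
Then (4) holds. Since $\xi_t=Y_t-\beta Y_{t+1}$, each $X_t$ lies in the closed span of $\{Y_s:s\le t\}$. The sequence $Y$ has autocovariance $\beta^{|k|}/(1-\beta^2)$, so $\sigma(X,Y)=\|Y_0-\beta Y_{-1}\|=1$.

The sum $X+Y$ has $c(0)=(1+\beta^2)/(1-\beta^2)$ and $c(1)=2\beta/(1-\beta^2)$. Hence $c(1)=\kappa c(0)$ and $c(0)\sqrt{1-\kappa^2}=1$. Rescale the pair and apply Lemma 3.1.

Finally, a critic satisfying any of the three bounds with factor $K$ meets $K\|e\|\tau(e)$. Part (b) with $\kappa=\gamma$, together with (7), forces $K\ge1$. ∎

Letting $\kappa\to1$ in (b) also shows that no critic meets $K\|e_1-e_0\|^2$ for any finite $K$.

## 4 Fixed λ-schedules

Consider any schedule with $\lambda_j\in[0,1]$. Define a look-ahead $J\in\{1,2,\dots,\infty\}$ by $P(J>k)=\lambda_1\cdots\lambda_k$, and let
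$$f(\zeta)=(1-\gamma\zeta)\sum_{k\ge0}P(J>k)(\gamma\zeta)^k=1-\mathbb E[(\gamma\zeta)^J].$$
Put $u=V-V_\theta$. The TD error is $u_t-\gamma u_{t+1}$ plus a martingale difference. So the fixed point equation for the trace (2) is
$$\mathbb E[\phi_0\,f(U)u_0]=0.\tag{8}$$
It determines $V_\theta$ uniquely, because $|1-f|\le\gamma$ on the closed unit disc. On the circle, define $D=\mathrm{Re}(1/f)$. Then $D>1/2$ and $\mathrm{Re}f=D|f|^2$. The mean value property and Jensen's inequality give
$$\int D\,dm=1,\qquad G:=\exp\int\log D\,dm\le1.\tag{9}$$

The next lemma shows that $D(\zeta)$ measures how well the schedule suppresses a misfit at frequency $\zeta$. By (9), every schedule has the same total amount of suppression to distribute. The proofs for this section are in Appendix A3.

**Lemma 4.1.** *Let $u$ be the error of the fixed point (8).*

*(a) For every misfit $e$,*
$$\mathrm{Adv}(u)^2\le\min\Big\{\int\frac{d\nu_e}{2D-1},\ 2\int\frac{d\nu_e}{D}\Big\}.$$

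*(b) For every $|\zeta_0|=1$, there is a sequence of environments and misfits along which $c_e(k)\to\mathrm{Re}\,\zeta_0^k$ for all $k$ and*
$$\liminf\mathrm{Adv}(u)^2\ge\frac1{4G\,D(\zeta_0)}.$$

Let $K(\lambda)$ be the smallest $K$ for which the schedule meets $K\|e\|\tau(e)$.

**Theorem 4.2.**

*(a) For every schedule, there is a sequence of environments and misfits with $\|e\|\to1$, $\mathcal R(e)\to0$ and $\liminf\mathrm{Adv}(u)\ge1/2$.*

*(b) As $H\to\infty$, $\inf_\lambda K(\lambda)=(1+o(1))\pi^{-1}\log H$.*

*(c) If $\lambda_1\ge\lambda_2\ge\cdots$, then $K(\lambda)\ge\sqrt H/46$. For TD(0), $K(\lambda)\le2\sqrt H$.*

## 5 Convergence Analysis

The trace (3) uses the infinite past. We now give a version with memory $L$, and allow the data to come from a behaviour policy $\mu$.

**Assumption 1.** The state chain under $\mu$ is irreducible, aperiodic and stationary, and $\mu(a|s)>0$ whenever $\pi(a|s)>0$.

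In this section $V$ is still the value function of $\pi$. All expectations, including those defining $\mathrm{Adv}$, $c_e$ and the regression coefficient $\theta^\circ$, are taken under $\mu$. The proof of Theorem 2.1 did not use the Bellman equation, so that theorem still holds. Let $\rho_t=\pi(a_t|s_t)/\mu(a_t|s_t)$, and let $\psi_t$ be the column vector that stacks $\phi_t,\dots,\phi_{t-L}$.

**Algorithm 1** (Innovation schedule with memory $L$)

1. Set $z=0$, $b=0$ and $C=0$.
2. For $t=0,\dots,T-1$, update $z\leftarrow\rho_t(\gamma z+\psi_t)$, $\ b\leftarrow b+zR_{t+1}$, $\ C\leftarrow C+\psi_t\psi_t^T$.
3. For $\ell=0,\dots,L$, restrict $C$ and $b$ to their first $(\ell+1)d$ coordinates. Let $\hat\theta^\ell$ be the first $d$ entries of the resulting vector $C^+b$, where $C^+$ is the pseudo-inverse.
4. Output $\frac1{L+1}\sum_{\ell=0}^L\hat\theta^\ell$.

The algorithm regresses the return on current and lagged features, and then discards the lagged coefficients. In the limit, this is the same as using (3) with $\phi_t$ predicted from $\ell$ lags.

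**Theorem 5.1.** *Under Assumption 1, the output of Algorithm 1 converges almost surely, as $T\to\infty$, to a vector $\bar\theta_L$. For every misfit $e$,*
$$\mathrm{Adv}(V-V_{\bar\theta_L})^2\le\sqrt{c_e(0)^2-c_e(1)^2}+\frac{\|e\|^2}{L+1}\le\Big(1+\frac H{L+1}\Big)\|e\|\,\tau(e).$$
*Moreover, $\mathrm{Adv}(V_{\bar\theta_L}-V_{\theta^\circ})\to0$ as $L\to\infty$.*

*Proof.* We first prove convergence. The stationary trace $z_t^*=\sum_k\gamma^k\rho_t\cdots\rho_{t-k}\psi_{t-k}$ is integrable, because each product of ratios has mean one. It satisfies
$$\mathbb E[z_0^*R_1]=\sum_k\gamma^k\,\mathbb E[\psi_0\,\rho_0\cdots\rho_kR_{k+1}]=\mathbb E[\psi_0V_0].$$
It differs from the algorithm's trace by $\gamma^{t+1}\rho_t\cdots\rho_0z^*_{-1}$, whose expected norm is summable in $t$. By the ergodic theorem, $b/T\to\mathbb E[\psi_0V_0]$ and $C/T\to\mathbb E[\psi_0\psi_0^T]$ almost surely.

Once every possible value of $\psi_t$ has occurred, each restricted matrix has the same range as its limit. The pseudo-inverses therefore converge. So $\hat\theta^\ell\to\theta^\ell$, the coefficient of $\phi_0$ in a least-squares fit of $V_0$ on $\phi_0,\dots,\phi_{-\ell}$.

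We now bound the error of $\theta^\ell$. Let $\Pi$ project onto the span of $\phi_0,\dots,\phi_{-\ell}$. Let $Q$ project onto the span of $\phi_{-1},\dots,\phi_{-\ell}$, with $Q=0$ when $\ell=0$. Put
$$p=(I-\Pi)e_0,\qquad q=(I-Q)e_{-1},\qquad d_\ell=\|p\|^2,\qquad d_{-1}=\|e\|^2 .$$
By stationarity, $\|q\|^2=d_{\ell-1}\ge d_\ell$. Both $q$ and $(V-V_{\theta^\ell})_0-p$ are past variables. So for $|\beta|<1$, (1) gives $\mathrm{Adv}(V-V_{\theta^\ell})^2\le A:=\|p-\beta q\|^2$.

Since $\Pi p=0$ and $(I-\Pi)q=(I-\Pi)e_{-1}$,
$$A=\|(I-\Pi)(e_0-\beta e_{-1})\|^2+\beta^2\|\Pi q\|^2,$$
$$\|\Pi q\|^2\le\|q-\beta p\|^2=A+(1-\beta^2)(d_{\ell-1}-d_\ell).$$
Combining these,
$$A\le\frac{\|e_0-\beta e_{-1}\|^2}{1-\beta^2}+d_{\ell-1}-d_\ell .$$
Apply (6) and average over $\ell$, using the convexity of $\mathrm{Adv}^2$. The differences telescope to at most $\|e\|^2$, which gives the first inequality. The second follows from (7) and $\tau(e)\ge\|e\|/H$.

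Finally, $p\to Y_0$ in $L^2$ as $\ell\to\infty$. By (1) and (5), $\mathrm{Adv}(V_{\theta^\ell}-V_{\theta^\circ})\le\|p-Y_0\|\to0$. The same then holds for the averages. ∎

## 6 Related Work and Conclusion

Optimal approximation factors for the *value* error, with data consisting of single transitions, were obtained by Mou et al. (2020) and Amortila et al. (2023). Our lower bound uses their observation model in its aliased form, and the device of two indistinguishable environments found in Amortila et al. (2023) and Sutton and Barto (2018, Section 11.6). Duan and Wainwright (2022) and Daley et al. (2024) analyse the statistical error and the variance of general mixtures of $n$-step returns. None of these works determines the attainable advantage error.

The closest work in its aim is Ollivier (2018). He bounds the policy gradient bias by the Dirichlet norm of the critic's error, and shows that undiscounted TD(0) minimizes this norm on reversible chains. Theorem 3.3 shows that, on general discounted chains, no critic has a guarantee in terms of the Dirichlet misfit alone. Theorem 2.1 gives what can be achieved instead. Compatible features (Sutton et al., 2000; Konda and Tsitsiklis, 2003) remove the gradient bias by giving the critic the actor's score functions. Here the critic has only a fixed set of state features.

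Several ingredients are classical. Regression on a prewhitened input goes back to Box and Jenkins (1970), and its equivalence to adding control variables is due to Frisch and Waugh (1933). Local projections (Jordà, 2005) use lagged controls in the same way. The mixture in Section 2.1 was used empirically by Bellemare et al. (2016). Identity (9) plays the role of Bode's sensitivity integral in feedback control. To our knowledge, the advantage bounds, the optimality theorems and the separations from fixed schedules are new.

For advantage estimation, then, the freedom to schedule $\lambda$ yields a polynomial gain in the horizon over TD($\lambda$). The optimal schedule must be learned from the features. Finite-sample optimality, and critics for actors that use multi-step advantage estimates, remain open.

# Appendix

## A1 Finite environments with prescribed covariances

Fix a stationary pair $(X,Y)$, an integer $n\ge1$ and $p\in(0,1]$. We build an environment whose feature imitates $X$ and whose value function imitates $Y$.

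**The chain.** Let $(\tilde X_i,\tilde Y_i)_{i=1}^n$ be a centred Gaussian vector whose covariances are the inner products of the pair. Choose an odd function $\chi$ with finitely many values, such that $X_i'=\chi(\tilde X_i)$ and $Y_i'=\chi(\tilde Y_i)$ are within $1/n$ of $\tilde X_i$ and $\tilde Y_i$ in $L^2$. Call $(X'_i,Y'_i)_{i=1}^n$ a *block*.

The chain has a rest state, where $X'=Y'=0$. From rest, it stays with probability $1/2$ and otherwise starts an independent block. It then passes through positions $1,\dots,n$ and returns to rest. At position $i$, the state is the list of the first $i$ pairs of the block. Keeping only lists of positive probability, we obtain a finite, irreducible and aperiodic chain.

From here on, subscripts $t$ refer to the chain's time. The feature is $\phi_t=X'_t$. With independent Bernoulli($p$) coins $I_t$, the reward is
$$R_{t+1}=I_{t+1}(Y'_t-\gamma Y'_{t+1})/p .$$
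By telescoping, the value function is $Y'$.

Each position has stationary probability $1/(n+2)$, and distinct blocks are independent and centred. So, as $n\to\infty$, the auto- and cross-covariances of $(X',Y')$ stay uniformly bounded and converge pointwise to those of $(X,Y)$.

For Gaussian vectors the best predictor is linear. Hence $Y'_i$ is at distance at least $\sigma(X,Y)-1/n$ from every function of the earlier pairs in its block. This gives
$$\liminf_{n\to\infty}N(Y')\ge\sigma(X,Y).\tag{10}$$
Neither the covariances nor $N(Y')$ depend on $p$.

**The actions.** The following applies to any finite irreducible aperiodic reward chain, with state set $\mathcal S$ and transition matrix $P$. For each $s$, divide $[0,1)$ into intervals of lengths $P(s,s')$. Also divide $[0,1)$ into $M$ equal cells.

Add to the state a key $k_t\in\mathbb Z_M$, drawn afresh and uniformly at each step. The policy chooses $a_t\in\mathbb Z_M$ uniformly. A point is drawn uniformly from cell $a_t+k_t \bmod M$, and the interval containing it gives $s_{t+1}$. The reward is then drawn from its original conditional law.

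The law of $(s_t,R_t)$ and the value function are unchanged. The actions are i.i.d. and independent of that process, because $a_t$ and $a_t+k_t$ are independent.

Let $p_{\min}$ be the smallest positive entry of $P$, and let $x$ be any function on $\mathcal S$. For each $s$, the cell determines the next state, except for at most $|\mathcal S|$ cells. Also, every possible successor $s'$ satisfies $(x(s')-Px(s))^2\le\mathrm{Var}(x_1|s_0=s)/p_{\min}$. Therefore
$$N(x)^2-\mathrm{Adv}(x)^2=\mathbb E\,\mathrm{Var}(x_1|s_0,k_0,a_0)\le\frac{|\mathcal S|}{Mp_{\min}}N(x)^2 .$$
For all sufficiently large $M$, we thus have
$$N(x)\le(1+1/n)\,\mathrm{Adv}(x)\quad\text{for all }x:\mathcal S\to\mathbb R.\tag{11}$$

## A2 Proof of Lemma 3.1

Call the chain of A1 the *full* chain. On the same probability space we define an *observed* chain. It has the same rest state. At position $i$, its state lists the features, coins and rewards received on entering positions $1,\dots,i$ of the current block. It does not record $Y'$.

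Since blocks and coins are independent, this is again a finite, irreducible, aperiodic reward chain. It generates the same features and rewards as the full chain. Attach actions to both chains, with one $M$ large enough for (11) to hold in each. The two environments then have the same observed law, so the critic returns the same function $\hat V$ in both.

**The observed chain.** By the tower property, its value function is $V^{\rm obs}_t=\mathbb E[Y'_t|s^{\rm obs}_t]$. By (4) and Gaussianity, $Y_i'$ is independent of $X'_1,\dots,X'_i$, and it has mean zero. So $V_t^{\rm obs}=0$ unless some coin in the current block has shown $1$. Hence
$$\|V^{\rm obs}\|^2\le np\max\chi^2 .$$
Apply the guarantee to the misfit $V^{\rm obs}$, which corresponds to $\theta=0$. Together with (11), it gives
$$N_{\rm obs}(\hat V)\le(1+1/n)\sqrt{B(c_{V^{\rm obs}})}+\|V^{\rm obs}\| .$$
For fixed $n$, the right side tends to zero as $p\to0$, because $B$ is upper semicontinuous and $B(0)=0$.

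**The full chain.** The observed state is a function of the full state and of coins that are independent of the full chain. It therefore predicts the next feature no better than the full state does, and $N_{\rm full}(\hat V)\le N_{\rm obs}(\hat V)$.

Apply the guarantee to the misfit $X'+Y'$, which corresponds to $\theta=-1$. We get
$$N_{\rm full}(Y')\le N_{\rm full}(Y'-\hat V)+N_{\rm full}(\hat V)\le(1+1/n)\sqrt{B(c_{X'+Y'})}+N_{\rm obs}(\hat V).$$
Let $p\to0$ and then $n\to\infty$. By (10) and upper semicontinuity, $\sigma(X,Y)^2\le B(c_{X+Y})$. ∎

## A3 Fixed λ-schedules

### A3.1 Proof of Lemma 4.1

(a) Since $f(0)=1$, the difference $f(U^{-1})u_0-u_0$ is a past variable. By (1),
$$\mathrm{Adv}(u)^2\le\int|f|^2d\nu_u .$$
The function $u-e$ is linear in the features, so (8) gives $\langle u_0,f(U)u_0\rangle=\langle e_0,f(U)u_0\rangle$. Hence, for every positive continuous $w$,
$$2\int D|f|^2d\nu_u=2\langle e_0,f(U)u_0\rangle\le\int\frac{d\nu_e}w+\int w|f|^2d\nu_u .$$
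Taking $w=2D-1$ gives the first bound. Taking $w=D$ and using $D>1/2$ gives the second.

(b) Let $D_0=D(\zeta_0)$. Let $e$ be a stationary sequence with autocovariance $\mathrm{Re}\,\zeta_0^k$, and put $q=f(U)^{-1}e/(2D_0)$. Then
$$\langle e_0-q_0,f(U)q_0\rangle=\frac1{2D_0}-\frac{D_0}{4D_0^2}=\frac1{4D_0}.$$
Let $y$ be a stationary sequence orthogonal to $e$, with spectral density $1/(4D_0\,\mathrm{Re}f)$. Then $\langle y_0,f(U)y_0\rangle=1/(4D_0)$. Set $Y=y+q$ and $X=Y-e$, so that $\langle X_0,f(U)Y_0\rangle=0$.

The Kolmogorov–Szegő formula states that a sequence with spectral density $S$ has squared one-step linear prediction error $\exp\int\log S\,dm$ (Brockwell and Davis, 1991, Section 5.8). Since $f$ has no zeros in the closed disc, $\int\log|f|\,dm=0$. Applying the formula to $y$ gives $\sigma(X,Y)^2\ge1/(4GD_0)$.

Now use the environments of A1 with $p=1$. The fixed point (8) is
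$$\theta_n=\frac{\langle X'_0,f(U)Y'_0\rangle}{\langle X'_0,f(U)X'_0\rangle}.$$
The coefficients of $f$ are summable and the covariances converge boundedly. So the numerator tends to $0$, while the denominator tends to a limit of at least $(1-\gamma)\|X_0\|^2>0$. Hence $\theta_n\to0$.

By (10) and (11), $\liminf\mathrm{Adv}(Y'-\theta_nX')\ge\sigma(X,Y)$. The misfit $Y'-X'$ has the required limiting autocovariance. ∎

### A3.2 Proof of Theorem 4.2

(a) By (9), there is $\zeta_0$ with $D(\zeta_0)\le1$. Lemma 4.1(b) then gives $\|e\|\to1$ and $\liminf\mathrm{Adv}(u)\ge1/2$. For any positive continuous $w$ with $w(\bar\zeta)=w(\zeta)$,
$$\mathcal R(e)^2\le\int\frac{dm}w\int w\,d\nu_e\longrightarrow w(\zeta_0)\int\frac{dm}w .$$
The limit can be made arbitrarily small by concentrating $1/w$ near $\zeta_0$ and $\bar\zeta_0$. Hence $\mathcal R(e)\to0$.

(b) Along the sequence of Lemma 4.1(b), $\|e\|\tau(e)\to|1-\gamma\zeta_0|$. Therefore
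$$K(\lambda)\ge\frac1{4G\,D(\zeta)\,|1-\gamma\zeta|}\quad\text{for all }|\zeta|=1.\tag{12}$$
We have $|1-\gamma e^{i\omega}|^2=H^{-2}+4\gamma\sin^2(\omega/2)$. So for any fixed arc $A$ centred at $1$, including the whole circle,
$$\int_A\frac{dm}{|1-\gamma\zeta|}=(1+o(1))\frac{\log H}\pi.\tag{13}$$

For the lower bound, let $m(A)=\varepsilon\in(0,1)$ and $x=\int_AD\,dm\in(0,1)$. Integrating (12) shows that $4Gx\,K(\lambda)$ is at least the integral in (13). Jensen's inequality on $A$ and on its complement gives
$$G\le\Big(\frac x\varepsilon\Big)^{\varepsilon}\Big(\frac{1-x}{1-\varepsilon}\Big)^{1-\varepsilon}.$$
Since $x^{1+\varepsilon}(1-x)^{1-\varepsilon}\le4^{\varepsilon-1}$, we get $4Gx\le(4/\varepsilon)^\varepsilon(1-\varepsilon)^{\varepsilon-1}$. This bound does not depend on the schedule or on $H$, and it tends to $1$ as $\varepsilon\to0$. The lower bound follows.

For the upper bound, let $\alpha_j=4^{-j}\binom{2j}j$ be the coefficients of $(1-x)^{-1/2}$, and put $g_k=\sum_{j\ge0}\gamma^{2j}\alpha_j\alpha_{j+k}$. On the circle,
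$$|1-\gamma\zeta|^{-1}=\sum_{k\in\mathbb Z}g_{|k|}\gamma^{|k|}\zeta^k .$$
The ratios $\alpha_{j+1}/\alpha_j=(2j+1)/(2j+2)$ increase and are below one. Sums of log-convex sequences are log-convex, so $(g_k)$ is positive, decreasing and log-convex.

By the theorem of Kaluza (1928), for any such sequence there are $p_k\ge0$ with $\sum p_k\le1$ and
$$\sum_{k\ge0}\frac{g_k}{g_0}x^k=\frac1{1-\sum_{k\ge1}p_kx^k},\qquad|x|<1 .$$
Take the schedule with $P(J=k)=p_k$ and any remaining mass at $\infty$. It has $1/(2D-1)=g_0|1-\gamma\zeta|$. Lemma 4.1(a) and Cauchy–Schwarz give $\mathrm{Adv}(u)^2\le g_0\|e\|\tau(e)$. Finally, $g_0$ is the integral (13) over the whole circle.

(c) We find $\zeta$ with $D(\zeta)\le8$ and $|1-\gamma\zeta|^2\le2/H$. Then (12) gives $K(\lambda)\ge\sqrt H/(32\sqrt2)\ge\sqrt H/46$.

If all $\lambda_j=1$, take $\zeta=1$. Otherwise $\bar J=\mathbb EJ$ is finite, and $\bar J\ge1$. Monotonicity gives $P(J>i+j)\le P(J>i)P(J>j)$. Summing over $i,j\ge0$ yields $\mathbb EJ^2\le2\bar J^2$. Hence $F(y)=1-\mathbb Ee^{-yJ}$ satisfies
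$$|F(y)-\bar Jy|\le\bar J^2|y|^2\qquad\text{for }\mathrm{Re}\,y\ge0 .$$
With $a=\log(1/\gamma)$, we have $f(e^{i\omega})=F(a-i\omega)$.

If $a\bar J\ge1/4$, then $f(1)\ge F(1/(4\bar J))\ge3/16$, and $\zeta=1$ works.

If $a\bar J<1/4$, then $\min\{\sqrt a,1/(2\bar J)\}\ge a$. Choose $\omega$ so that $y=a-i\omega$ has this modulus. Then $|F(y)|\ge\bar J|y|/2$ and $\mathrm{Re}F(y)\le\bar Ja+\bar J^2|y|^2$. Therefore
$$D(e^{i\omega})\le\frac{4a}{\bar J|y|^2}+4=4\max\{1/\bar J,\,4a\bar J\}+4\le8 .$$
Also $|1-\gamma e^{i\omega}|^2\le H^{-2}+\gamma a\le2/H$, because $\gamma\log(1/\gamma)\le1-\gamma$.

For TD(0), $f=1-\gamma\zeta$. At $\zeta=e^{i\omega}$ we have $(\mathrm{Re}f)^2-(1-\gamma^2)|f|^2=\gamma^2(\cos\omega-\gamma)^2\ge0$. Hence $1/D\le|1-\gamma\zeta|/\sqrt{1-\gamma^2}$. The second bound of Lemma 4.1(a) and Cauchy–Schwarz give $K(\lambda)\le2/\sqrt{1-\gamma^2}\le2\sqrt H$. ∎

## A4 Remarks on the scope of the results

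- **Remark 1.** The results concern the limit of infinite data. By (1), the sampling error that $\hat\theta^\ell$ adds to $\mathrm{Adv}$ is at most the $L^2$ estimation error of the stacked regression. We make no claim that this error is optimal. Off-policy, the trace in Algorithm 1 can have infinite variance.
- **Remark 2.** The lower bounds use a single feature and a uniform policy, so revealing the action probabilities does not help the critic. They do require that states are seen only through their features. With state identities and infinite data, $V$ can be computed exactly.
- **Remark 3.** Theorem 3.2 identifies an optimal critic exactly. For a general spectrum, Theorems 2.1 and 3.3 determine its worst-case error only up to a factor of two.
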